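# Compressive MUSIC for Separated Frequencies: Stability with $\mathcal O(s\log\min\{s,\mathrm{SNR}\}+s+\log N)$ Random Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the MUSIC algorithm when $n$ sensors are drawn uniformly from a Uniform Linear Array (ULA) of aperture $N$. The $s$ frequencies are fixed points of the continuum, separated by a constant factor more than one Rayleigh Length, and the signal matrix has rank $s$. The known stability theorem needs order $s\log s$ sensors, below which the sensing matrix can be singular. We show that, with a singular value cutoff at a multiple of the noise level, $\mathcal O(s\log K+s+\log N)$ sensors suffice at fixed confidence, where $K$ is the smaller of $s$ and the peak signal to noise ratio. The noise-space correlation function then uniformly approximates that of the complete noiseless ULA. If the noise is small relative to the least singular value of the signal matrix, the frequency error is linear in the noise level. For widely separated frequencies, small noise, large $K$ and $\log N\ll s\log K\ll N$, the threshold $s\log K$ is sharp for all estimators, including its leading constant.**

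***Index Terms*—MUSIC, joint frequency estimation, random sensing, compressive Ingham inequalities, sharp threshold**

## I. Introduction

In joint frequency estimation, $M$ snapshots share an unknown support $\mathcal S=\{\omega_1,\dots,\omega_s\}$ in the torus $\mathbb T=\mathbb R/\mathbb Z$, whose distance we denote by $d$. Write $e(x)=e^{-2\pi ix}$. A ULA with sensors at $0,\dots,N$ has imaging vector and sensing matrix
$$\phi(\omega)=(e(\omega t))_{t=0}^N,\qquad \Phi=[\phi(\omega_1)\ \dots\ \phi(\omega_s)].\tag{1}$$
Throughout, $\mathcal N$ is a uniformly random subset of $\{0,\dots,N\}$ of size $n$, and a superscript $\mathcal N$ selects the corresponding rows. The data are
$$Y^E=Y+E,\qquad Y=\Phi^{\mathcal N}Z,\tag{2}$$
where $Z\in\mathbb C^{s\times M}$ has rank $s$ and $E$ is arbitrary noise. One Rayleigh Length (RL) is $1/N$. Our gap condition, with a parameter $A\in(0,1)$, is
$$d(\omega_j,\omega_l)\ge\frac1{(1-A)N}\qquad(j\ne l).\tag{3}$$

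MUSIC is due to Schmidt [17]. The closest work to ours is Liao [14], who showed that for gaps above about 1 RL, order $s\log(s/\epsilon)$ random sensors make $\Phi^{\mathcal N}$ well conditioned with probability $1-\epsilon$. This yields a perturbation bound for the noise-space correlation function. That bound does not exclude false minima caused by subsampling, so it does not by itself locate the frequencies. Moreover, no argument through the conditioning of $\Phi^{\mathcal N}$ can remove the factor $\log s$. For $\mathcal S=\{j/s\}$, the matrix is singular until $\mathcal N$ meets every residue class modulo $s$ (see [3], [11]).

The main contribution of this paper is to identify what should replace $\log s$. Let $\|E\|_2\le\eta\sqrt n$, $\mathrm{SNR}=\sigma_{\max}^2(Z)/\eta^2$ and $K=\min\{s,\mathrm{SNR}\}$. Suppose (3) holds and $\eta/\sigma_{\min}(Z)$ is small. For any fixed $\tau\in(0,1/2]$, we prove that MUSIC with a singular value cutoff has error $\mathcal O(\eta/\sigma_{\min}(Z))$ RL with probability $1-\epsilon$ once
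$$n\ge\frac{1+\tau}{A}\,s\log K+C(A,\tau)\Big(s+\log N+K\log\frac1\epsilon\Big).$$
At bounded SNR this is $\mathcal O(s+\log(N/\epsilon))$. For widely separated supports, where $A$ is close to one, we prove a converse with the same leading term.

Among other guarantees, the analyses of compressive MUSIC in [4], [13] assume a grid. So does the recent restricted isometry bound of order $s\log(2s)\log(2eN/s)$ in [2]. Off the grid, atomic norm minimization needs order $s\log s\log N$ samples for one snapshot [18] and order $s\log s\,(1+M^{-1}\log N)$ for $M$ snapshots [20]. These two results assume noiseless data, random amplitudes and a gap of about 4 RL, but do not need $Z$ to have rank $s$. For complete sampling geometries, [5], [6] obtain optimal frequency errors from the shape of the MUSIC function, and our last step follows their strategy. Kapralov [11] estimates the amplitudes on a known on-grid support from $\mathcal O(s)$ structured samples.

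Section II describes the algorithm, Section III gives the stability results, Section IV gives the converse and Section V concludes. Proofs are in the appendix. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, with zeros included, and $\sigma_{\min}(Z)=\sigma_s(Z)$. The Euclidean and spectral norms are written $\|\cdot\|_2$. Logarithms are natural.

## II. MUSIC Algorithm

We use the familiar variant of MUSIC in which a threshold determines the dimension of the signal space. Given a cutoff $\lambda>0$, let $\mathcal P_1^E$ be the orthogonal projection onto the left singular vectors of $Y^E$ whose singular values exceed $\lambda\sqrt n$. Put $\mathcal P_2^E=I-\mathcal P_1^E$. The noise-space correlation function is
$$\mathcal R^E(\omega)=\|\mathcal P_2^E\phi^{\mathcal N}(\omega)\|_2/\sqrt n,$$
and the algorithm returns the locations of its $s$ smallest local minima. When exactly $s$ singular values exceed $\lambda\sqrt n$, this is the classical algorithm studied in [14].

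Our benchmark is the correlation function of the complete ULA without noise,
$$\bar{\mathcal R}(\omega)=\min_{a\in\mathbb C^s}\|\phi(\omega)-\Phi a\|_2/\sqrt{N+1}.$$
It vanishes on $\mathcal S$ and is bounded below in terms of
$$\rho(\omega)=\min\{1,\,N\,d(\omega,\mathcal S)\}.$$

**Lemma 1.** *Suppose (3) holds and $N\ge8/A$. Then $\bar{\mathcal R}(\omega)\ge\beta\rho(\omega)$ for all $\omega$, where $\beta=\min\{A,1/2\}^{5/2}/64$.*

## III. Stability of MUSIC with Compressive Measurements

We first extend the compressive Ingham inequalities to every singular value. Let $h(\alpha)=1-\alpha+\alpha\log\alpha$ and $B=2-A$.

**Theorem 1.** *Suppose (3) holds and $1\le k\le s$. Then*
$$\mathbb P\big(\sigma_{s-k+1}^2(\Phi^{\mathcal N})\le\alpha An\big)\le\binom sk e^{-h(\alpha)Ank/s}\qquad(0<\alpha<1),$$
$$\mathbb P\big(\sigma_k^2(\Phi^{\mathcal N})\ge\alpha Bn\big)\le\binom sk e^{-h(\alpha)Bnk/s}\qquad(\alpha>1).$$

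The case $k=1$ is the Chernoff form of [14, Theorem 2]. Related bounds for partial sums of eigenvalues appear in [10]. With about $A^{-1}s\log K$ sensors, Theorem 1 leaves fewer than $s/K$ badly measured directions. The main theorem shows that MUSIC tolerates them.

**Theorem 2.** *For $A\in(0,1)$ and $\tau\in(0,1/2]$ there is $C=C(A,\tau)\ge1$ with the following property. Let $\mathcal S$ satisfy (3), and let $\Gamma\in[1,\infty]$, $K=\min\{s,\Gamma\}$ and $\epsilon\in(0,1/2]$. Suppose*
$$N+1\ge n\ge\frac{1+\tau}{A}\,s\log K+C\Big(s+\log N+K\log\frac1\epsilon\Big).\tag{4}$$
*Then, with probability at least $1-\epsilon$, the following holds simultaneously for all $Z$ of rank $s$, all $E$ and all $\lambda>0$ satisfying*
$$C\|E\|_2\le\lambda\sqrt n,\qquad\sigma_{\max}^2(Z)\le\Gamma\lambda^2.\tag{5}$$
*For every $\omega\in\mathbb T$,*
$$|\mathcal R^E(\omega)-\bar{\mathcal R}(\omega)|\le\tau\bar{\mathcal R}(\omega)+\frac{C\lambda}{\sigma_{\min}(Z)}.\tag{6}$$

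Since (6) compares with the complete array, it controls the effect of subsampling as well as that of noise. This leads to recovery of the frequencies.

**Theorem 3.** *There is $C'=C'(A,\tau)$ for which the event in Theorem 2 can be chosen to have the following further property. If (5) holds and $\lambda\le\sigma_{\min}(Z)/C'$, then the $s$ smallest local minima of $\mathcal R^E$ occur at points which, suitably ordered, satisfy*
$$\max_j d(\hat\omega_j,\omega_j)\le\frac{8}{\beta N}\cdot\frac{\lambda}{\sigma_{\min}(Z)}.\tag{7}$$
*If also $\Gamma\ge s$, exactly $s$ singular values of $Y^E$ exceed $\lambda\sqrt n$.*

**Remark 1.** The statement in the introduction is the case $\lambda=C\eta$, $\Gamma=\mathrm{SNR}$. The choice $\Gamma=\infty$ covers classical MUSIC at small noise, with no restriction on the condition number of $Z$. It requires $(1+\tau)A^{-1}s\log s+\mathcal O(s\log(1/\epsilon)+\log N)$ sensors.

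## IV. Sharpness of the Number of Sensors

Fix $M\ge s$, $\kappa$ and $\eta$. Call $(Z,E)$ *admissible* if all $s$ singular values of $Z$ lie in $[1,\kappa]$ and $\|E\|_2\le\eta\sqrt n$. An estimator is any map from $(\mathcal N,Y^E)$ to a nonempty finite set $\hat{\mathcal S}\subset\mathbb T$. It is *$H$-accurate* at $(\mathcal S,\mathcal N)$ if the Hausdorff distance between $\hat{\mathcal S}$ and $\mathcal S$ is less than $H\eta/N$ for every admissible pair.

Let $K=\min\{s,\kappa^2/\eta^2\}$. By Theorem 3, if (3) and (4) hold and $\eta\le1/(CC')$, then MUSIC with $\lambda=C\eta$ is $(9C/\beta)$-accurate with probability at least $1-\epsilon$.

**Theorem 4.** *Let $H\ge1$, $C_H=(1280H^2)^2$, $\kappa\ge4$ and $0<\eta\le1/(640H^2)$. Let $\tau\in(0,1/2]$, $\epsilon\in(0,1/4]$, $s\ge10/\tau$ and $N\ge10(n+s)/\tau$. Suppose an estimator is $H$-accurate with probability at least $1-\epsilon$ for each support of size $s$ with gap at least $1/(2s)$. Then*
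$$n\ge\frac{s}{1+\tau}\log\frac K{2C_H}\qquad\text{and}\qquad n\ge\frac{\log(N/7)}{\log\lceil2\pi/\eta\rceil}.$$
*If $K\ge8C_H$, then also $n\ge\frac{K}{4C_H}\log\frac1{2\epsilon}$.*

These supports satisfy (3) for every $A\le1-2s/N$. Fix $\epsilon\le1/4$, keep $\kappa\ge4$, and let $s\to\infty$ and $\eta\to0$ with $\log N=o(s\log K)$ and $s\log K=o(N)$. Take $n=\lceil c\,s\log K\rceil$ for a fixed $c>0$. If $c>1$, MUSIC is $H$-accurate with probability at least $1-\epsilon$ on each such support, with $H$ bounded. If $c<1$, no estimator has this property.

## V. Conclusions

For separated frequencies, a full-rank signal matrix and small noise, MUSIC with a cutoff remains stable in a range where the sensing matrix may be singular. The oversampling factor $\log s$ is replaced by $\log\min\{s,\mathrm{SNR}\}$, and excluding false frequencies on the whole continuum costs an additive $\log N$. The leading constant is shown to be sharp only for wide gaps, and the $\log N$ term only at a fixed noise level. The remaining constants have not been optimized.

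## Appendix

Section A proves Theorem 1. Section B treats the complete ULA, and Section C transfers its estimates to random sensors. Sections D and E prove Theorems 2–4.

For $t\in\mathbb Z$ put $e_\omega(t)=e(\omega t)$ and $f_a=\sum_ja_je_{\omega_j}$. Let $V=\{f_a:a\in\mathbb C^s\}$ and
$$\|F\|_{[m]}^2=\frac1{N+1}\sum_{t=0}^m|F(t)|^2,\qquad\|F\|=\|F\|_{[N]},\qquad\|F\|_{\mathcal N}^2=\frac1n\sum_{t\in\mathcal N}|F(t)|^2.$$
We use the discrete Ingham inequality given by the Hilbert inequality of Montgomery and Vaughan [16]. For frequencies with gap at least $q$, and a sum over any $U$ consecutive integers,
$$(U-1/q)\|a\|_2^2\le\sum_t|f_a(t)|^2\le(U+1/q)\|a\|_2^2.\tag{8}$$

### A. Singular values of $\Phi^{\mathcal N}$

We use the following matrix Chernoff inequality [19, Theorem 2.2]. Draw $n$ matrices without replacement from a finite family of positive semidefinite $D\times D$ matrices of norm at most $s$, whose average has spectrum in $[\mu_-,\mu_+]$. Their sum has least eigenvalue at most $\alpha n\mu_-$ with probability at most $De^{-h(\alpha)n\mu_-/s}$ when $0<\alpha<1$. It has largest eigenvalue at least $\alpha n\mu_+$ with probability at most $De^{-h(\alpha)n\mu_+/s}$ when $\alpha>1$.

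*Proof of Theorem 1:* For a Hermitian $s\times s$ matrix $X$, let $X^{[k]}$ be its additive compound, namely the restriction of $\sum I\otimes\cdots\otimes X\otimes\cdots\otimes I$ to $\bigwedge^k\mathbb C^s$. It is Hermitian, has dimension $\binom sk$ and depends linearly on $X$. Its eigenvalues are the sums of $k$ eigenvalues of $X$ with distinct indices.

Let $r_t$ be row $t$ of $\Phi$. The eigenvalues of $r_t^*r_t$ are $s,0,\dots,0$, so $0\preceq(r_t^*r_t)^{[k]}\preceq sI$. By (8), the average of $r_t^*r_t$ has spectrum in $[A,B]$. The average of the compounds therefore has spectrum in $[kA,kB]$.

The first event in Theorem 1 forces the least eigenvalue of $\sum_{t\in\mathcal N}(r_t^*r_t)^{[k]}$ to be at most $\alpha nkA$. The second forces its largest eigenvalue to be at least $\alpha nkB$. The Chernoff inequality gives both bounds. ∎

### B. The complete ULA

*Proof of Lemma 1:* We adapt Haraux's method of annihilating finitely many frequencies [8]. We may assume $\omega\notin\mathcal S$. Replace $A$ by $\min\{A,1/2\}$, which preserves (3) and leaves $AN\ge4$. Put $q=1/((1-A)N)$ and $D=\lfloor AN/4\rfloor\ge AN/8$.

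The set $I=\{j:d(\omega,\omega_j)<q\}$ has at most two elements. Given $F=e_\omega-f_a$, let $G=\big(\prod_{j\in I}\Delta_j\big)F$, where
$$\Delta_jF(t)=F(t+D)-e(\omega_jD)F(t).$$
The frequencies of $G$ lie in the $q$-separated set $\{\omega\}\cup\{\omega_j:j\notin I\}$. The coefficient of $e_\omega$ is $\mu=\prod_{j\in I}(e(\omega D)-e(\omega_jD))$.

Since $Dq\le1/4$, each factor has modulus at least $4D\,d(\omega,\omega_j)\ge AN\,d(\omega,\omega_j)/2$. If $|I|=2$, the farther frequency is at distance at least $q/2$. Hence $|\mu|\ge A^2\rho(\omega)/8$ in all cases. By (8),
$$16\|F\|^2\ge\|G\|_{[N-2D]}^2\ge\frac{AN}{2(N+1)}|\mu|^2\ge\frac A4|\mu|^2.$$
Minimizing over $a$ proves the lemma. ∎

For $\omega\notin\mathcal S$, choose a nearest $\omega_j$ and define
$$g_\omega=\frac{e_\omega-e_{\omega_j}}{\rho(\omega)},\qquad\delta_\omega=\min_a\|g_\omega-f_a\|=\frac{\bar{\mathcal R}(\omega)}{\rho(\omega)}.$$
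Then $|g_\omega|\le2\pi$ on $[0,N]$ and $|g_\omega|\le4\pi$ on $[0,2N]$. Under the hypotheses of Lemma 1, $\beta\le\delta_\omega\le2\pi$.

If $\sum_uw_u=1$, the modulated average $F\mapsto\sum_uw_ue(-\omega u)F(\cdot+u)$ fixes $e_\omega$ and maps $V$ into $V$. It therefore preserves $g_\omega+V$. We use two such averages.

**Lemma 2.** *For $\gamma>0$ there is $C_1=C_1(A,\gamma)\ge8/A$ with the following property. Suppose (3) holds, $N\ge C_1$ and $(1-A/2)N\le N'\le N$. If $F=g_\omega-f_a$ satisfies $\|F\|_{[N']}\le2\pi$, then some $\tilde F=g_\omega-f_b$ satisfies*
$$\|\tilde F\|_{[N']}\le\|F\|_{[N']}+\gamma,\qquad\max_{0\le t\le N}|\tilde F(t)|\le C_1,\qquad\|b\|_2\le C_1.$$

*Proof:* Since $\|f_a\|_{[N']}\le4\pi$, (8) gives $\|a\|_2^2\le64\pi^2/A$. Applying (8) again gives $\|F\|_{[2N]}\le C_0$, with $C_0$ depending only on $A$.

Let $L=2+\pi C_0/\gamma$, assume $N\ge e^L$, and put $D=\lceil e^{-L}N\rceil$. Then $L':=\sum_{u=D}^N1/u\ge L-1$. Define
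$$\tilde F(t)=\frac1{L'}\sum_{u=D}^N\frac{e(-\omega u)}uF(t+u).$$
The terms with $t+u\le N'$ contribute at most $\|F\|_{[N']}$ to $\|\tilde F\|_{[N']}$, by Minkowski's inequality. At $t=N'-l$, $0\le l\le N'$, the other terms have total modulus at most
$$\frac1{L'}\sum_{j=0}^{2N-N'-1}\frac{|F(N'+1+j)|}{l+j+1}.$$
The Hilbert matrix $(1/(l+j+1))_{l,j\ge0}$ has norm $\pi$. These terms therefore contribute at most $\pi C_0/L'\le\gamma$.

For $0\le t\le N$, Cauchy–Schwarz gives $|\tilde F(t)|\le D^{-1}\sum_{u=0}^{2N}|F(u)|\le3e^LC_0$. Thus $\|f_b\|\le2\pi+3e^LC_0$, and (8) bounds $\|b\|_2$. ∎

For $\Lambda\ge1$, define the Huber function on $\mathbb C$ by
$$\psi(z)=\begin{cases}|z|^2,&|z|\le\Lambda,\\2\Lambda|z|-\Lambda^2,&|z|>\Lambda.\end{cases}$$
It is convex and $2\Lambda$-Lipschitz, and $|z|-1\le\psi(z)\le\min\{|z|^2,2\Lambda|z|\}$. Replacing the square by $\psi$ hardly changes the distance to $V$, even when the coefficients are unrestricted.

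**Lemma 3.** *Suppose (3) holds and $N\ge C_1(A,\gamma)$. There is $\Lambda=\Lambda(A,\gamma)$ such that, for every $\omega\notin\mathcal S$ and $F\in g_\omega+V$, the mean $\mu=\frac1{N+1}\sum_{t=0}^N\psi(F(t))$ satisfies $\sqrt\mu\ge\delta_\omega-2\gamma$.*

*Proof:* We may assume $\sqrt\mu\le2\pi$, so that $\sum_{t=0}^N|F(t)|\le41(N+1)$. Put $p=\min\{A/2,(\gamma/C_1)^2\}$, $\Lambda=82/p$, $D=\lfloor pN\rfloor$ and $N'=N-D$. Let
$$G(t)=\frac1{D+1}\sum_{u=0}^De(-\omega u)F(t+u).$$
For $0\le t\le N'$ we have $|G(t)|\le\Lambda$. By convexity,
$$|G(t)|^2=\psi(G(t))\le\frac1{D+1}\sum_{u=0}^D\psi(F(t+u)).$$
Hence $\|G\|_{[N']}^2\le\mu$. Apply Lemma 2 to $G$, and use $|\tilde G|\le C_1$ on the last $D$ sites. This gives $\delta_\omega\le\|\tilde G\|\le\sqrt\mu+\gamma+C_1\sqrt p\le\sqrt\mu+2\gamma$. ∎

### C. Transfer to random sensors

We bound an empirical quadratic form from below through a Lipschitz minorant, in the spirit of [12]. The next lemma assembles standard tools.

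**Lemma 4.** *Let $\nu$ be the uniform distribution on a finite set $\Omega$. Let $\mathcal F$ be a family of complex functions on $\Omega$ with $\mathbb E_\nu\psi(F)^2\le v^2$ for all $F\in\mathcal F$, where $v\ge1$. Put*
$$\mathfrak R=\mathbb E\sup_{F\in\mathcal F}\operatorname{Re}\sum_{j=1}^m\xi_jF(t_j),$$
*where all variables are independent, $t_j\sim\nu$, and $\xi_j$ is uniform on $\{\pm1\pm i\}$. If $\mathcal B$ is a uniform $m$-subset of $\Omega$ and $0<x\le1$, then with probability at least $1-e^{-mx^2/(4v^2)}$,*
$$X:=\sup_{F\in\mathcal F}\sum_{t\in\mathcal B}\big(\mathbb E_\nu\psi(F)-\psi(F(t))\big)\le18\Lambda\mathfrak R+mx.$$

*Proof:* Let $X'$ be the same supremum for the independent sample $t_1,\dots,t_m$. Maurer's contraction inequality [15] says that, for independent signs $\varepsilon_j$ and an $L$-Lipschitz $\psi$,
$$\mathbb E\sup_F\sum_j\varepsilon_j\psi(F(t_j))\le\sqrt2L\,\mathfrak R.$$
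With symmetrization, this gives $0\le\mathbb EX'\le4\sqrt2\Lambda\mathfrak R$.

The summands defining $X'/v$ are centered, bounded above by $1$, and have variance at most $1$. Under these conditions, Bousquet's inequality [1, Theorem 12.5] states that
$$\log\mathbb Ee^{u(X'-\mathbb EX')/v}\le(2\mathbb EX'/v+m)(e^u-1-u)\qquad(u\ge0).$$
Thus $\log\mathbb Ee^{uX'/v}\le3u\mathbb EX'/v+mu^2$ for $0\le u\le1$.

The expectation of a convex function of a sum of sampled vectors is no larger without replacement than with replacement [9, Theorem 4], [7]. Since $e^{uX/v}$ is convex in the vector of sample counts, it obeys the same bound. Markov's inequality with $u=x/(2v)$ finishes the proof. ∎

**Lemma 5.** *Let $\zeta=\tau\beta/2$. Under the hypotheses of Theorem 2, with $C$ large enough, the following hold with probability at least $1-\epsilon$. The constants $C_1,\alpha_0>0$ depend only on $A$ and $\tau$.*

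1. *For every $\omega\notin\mathcal S$, some $b$ with $\|b\|_2\le C_1$ satisfies $\|g_\omega-f_b\|_{\mathcal N}\le\delta_\omega+\zeta$.*
2. *For every $\omega\notin\mathcal S$ and every $a$ with $\|a\|_2\le2\pi\sqrt\Gamma$, we have $\|g_\omega-f_a\|_{\mathcal N}\ge\delta_\omega-\zeta$.*
3. *If $\Gamma\ge s$, then $\sigma_s^2(\Phi^{\mathcal N})\ge\alpha_0n$.*

*Proof:* We use Lemmas 2 and 3 with $\gamma=\zeta/8$. They apply because (4) gives $N\ge C-1$. The constants $C_2,C_3,\dots$ below depend only on $A$ and $\tau$, and $C$ is chosen last.

*Step 1: a finite net.* The functions $g_\omega$ lie on the $2s$ curves
$$y\mapsto e_{\omega_j}\frac{e_{\pm y}-1}{\min\{1,Ny\}},\qquad0<y\le1/2.$$
Each curve is $20N$-Lipschitz in the supremum norm on $[0,N]$. For $Ny\le1$ this follows from $(e(yt)-1)/y=-2\pi i\int_0^te(yu)\,du$, and for $Ny\ge1$ it is immediate.

Since $s\le N$, the family $\{g_\omega\}$ contains a $\zeta/4$-net $\mathcal G$ of size at most $C_2N^2$. Distance to $V$ is $1$-Lipschitz. It therefore suffices to prove 1) and 2) on $\mathcal G$, with $\zeta/2$ in place of $\zeta$.

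*Step 2: the upper bound.* For $g_\omega\in\mathcal G$, apply Lemma 2 with $N'=N$ to the residual of norm $\delta_\omega$. Hoeffding's inequality without replacement [9] gives
$$\mathbb P\big(\|\tilde F\|_{\mathcal N}^2>\|\tilde F\|^2+\zeta^2/16\big)\le e^{-n/C_3}.$$
A union bound over $\mathcal G$ and (4) prove 1), except with probability $\epsilon/3$.

*Step 3: few directions are badly measured.* Choose $\alpha\in(0,1)$ and an integer $J\ge4$, depending only on $\tau$, such that $(1-2/J)h(\alpha)\ge1/(1+\tau)$. Put $\alpha_0=\alpha A/2$ and $k=\lceil s/K\rceil$.

Split $\mathcal N$ at random into blocks $\mathcal B_1,\dots,\mathcal B_J$ of prescribed sizes $m_l\in[n/(2J),2n/J]$. Each $T_l=\mathcal N\setminus\mathcal B_l$ is a uniform subset of size at least $(1-2/J)n$. Let $W_l$ be the span of the eigenvectors of $(\Phi^{T_l})^*\Phi^{T_l}$ with eigenvalue at most $\alpha_0n$. By Theorem 1, the bound $\binom sk\le(eK)^k$, and (4),
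$$\mathbb P(\dim W_l\ge k)\le\exp\Big[-k\Big(\frac{An}{(1+\tau)s}-\log K-1\Big)\Big]\le\exp\Big[1-\frac{AC}2\Big(1+\log\frac1\epsilon\Big)\Big].$$
For large $C$ this is at most $\epsilon/(3J)$. Outside these $J$ events, $\dim W_l<s/K$ for every $l$. If $\Gamma\ge s$, then $W_l=\{0\}$, which proves 3).

*Step 4: testing on the omitted block.* Condition on $T_l$, with $\dim W_l<s/K$, and define
$$\mathcal E_l=\{a'+a'':\ a'\in W_l,\ \|a'\|_2\le2\pi\sqrt K,\ \|a''\|_2\le4\pi/\sqrt{\alpha_0}\}.$$
The block $\mathcal B_l$ is a uniform subset of $\{0,\dots,N\}\setminus T_l$, a set with at least $(N+1)/(2J)$ elements. By (8), the uniform distribution $\nu_l$ on this set satisfies $\mathbb E_{\nu_l}r_t^*r_t\preceq4JI$.

We apply Lemma 4 to $\mathcal F_l=\{g-f_a:g\in\mathcal G,\ a\in\mathcal E_l\}$. Since $\psi(z)\le2\Lambda|z|$, we may take $v^2=C_4K$. To bound $\mathfrak R$, put $w=\sum_{j\le m_l}\xi_jr_{t_j}$ and let $P_l$ be the orthogonal projection onto $W_l$. Then
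$$\mathbb E\|w\|_2^2=2m_ls,\qquad\mathbb E\|wP_l\|_2^2\le8Jm_ls/K.$$
The contribution of $\mathcal E_l$ to $\mathfrak R$ is thus at most
$$2\pi\sqrt{8Jm_ls}+4\pi\sqrt{2m_ls/\alpha_0},$$
which does not depend on $K$. By the subgaussian maximal inequality, $\mathcal G$ contributes at most $2\pi\sqrt{2m_l\log|\mathcal G|}$. Hence $\mathfrak R\le C_5\sqrt{m_l(s+\log N)}$.

Take $x=\zeta^2/32$. By (4), except with conditional probability $\epsilon/(3J)$,
$$\frac1{m_l}\sum_{t\in\mathcal B_l}\psi(F(t))\ge\mathbb E_{\nu_l}\psi(F)-\frac{\zeta^2}{16}\qquad\text{for all }F\in\mathcal F_l.\tag{9}$$
The failure probabilities in Steps 2–4 total at most $\epsilon$.

*Step 5: combining the blocks.* Let $F=g_\omega-f_a$ with $g_\omega\in\mathcal G$ and $\|a\|_2\le2\pi\sqrt\Gamma$. If $\|F\|_{\mathcal N}>2\pi$, there is nothing to prove. Otherwise $\|f_a\|_{\mathcal N}\le4\pi$, so the component of $a$ orthogonal to $W_l$ has norm at most $4\pi/\sqrt{\alpha_0}$. Either $K=\Gamma$ or $W_l=\{0\}$. In both cases $a\in\mathcal E_l$ for every $l$.

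Let $\mu$, $\bar\mu$ and $\mu_l$ be the means of $\psi(F)$ over $\{0,\dots,N\}$, $\mathcal N$ and $\mathcal B_l$, respectively. Then
$$\mathbb E_{\nu_l}\psi(F)=\frac{(N+1)\mu-n\bar\mu+m_l\mu_l}{N+1-n+m_l},$$
so (9) implies
$$(N+1-n)\mu_l+n\bar\mu\ge(N+1)(\mu-\zeta^2/16).$$
Averaging with weights $m_l/n$ gives $\bar\mu\ge\mu-\zeta^2/16$. By Lemma 3,
$$\|F\|_{\mathcal N}\ge\sqrt{\bar\mu}\ge\sqrt\mu-\zeta/4\ge\delta_\omega-\zeta/2.$$
This proves 2). ∎

### D. Stability of MUSIC

We work on the event of Lemma 5 and identify functions with their restrictions to $\mathcal N$. Put $\theta=\lambda/\sigma_{\min}(Z)$, and enlarge $C$ so that $C\ge\max\{2\pi/\zeta,\,2+2C_1\}$.

*Proof of Theorem 2:* The cutoff gives $\|\mathcal P_2^EY\|_2\le\lambda\sqrt n+\|E\|_2\le2\lambda\sqrt n$. Since $Z$ has rank $s$, we have $\Phi^{\mathcal N}=YZ^\dagger$, where $Z^\dagger$ is the pseudoinverse. Therefore
$$\|\mathcal P_2^Ef_b\|_{\mathcal N}\le2\theta\|b\|_2\qquad(b\in\mathbb C^s).\tag{10}$$
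In particular $\mathcal R^E(\omega_j)\le2\theta$, which proves (6) on $\mathcal S$. For $\omega\notin\mathcal S$, the definition of $g_\omega$ and (10) give
$$\big|\mathcal R^E(\omega)-\rho(\omega)\|\mathcal P_2^Eg_\omega\|_{\mathcal N}\big|\le2\theta.\tag{11}$$

By the choice of the signal space, $\mathcal P_1^Eg_\omega=Y^Ez$ for some $z$ with $\|z\|_2\le2\pi/\lambda$. By (5), the vector $a=Zz$ satisfies $\|a\|_2\le2\pi\sqrt\Gamma$, and $\|Ez\|_{\mathcal N}\le\zeta$. Moreover,
$$g_\omega-f_a=\mathcal P_2^Eg_\omega+Ez.$$
Part 2) of Lemma 5 now gives the lower bound in
$$\delta_\omega-2\zeta\le\|\mathcal P_2^Eg_\omega\|_{\mathcal N}\le\delta_\omega+\zeta+2C_1\theta.\tag{12}$$
The upper bound follows from part 1) and (10). Finally, $\rho(\omega)\delta_\omega=\bar{\mathcal R}(\omega)$, and $2\zeta\rho(\omega)\le\tau\bar{\mathcal R}(\omega)$ by Lemma 1. Thus (11) and (12) imply (6). ∎

*Proof of Theorem 3:* Let $r=\beta^2/5000$. Choose $C'$ so that $\theta\le\min\{\beta r/10,\sqrt{\alpha_0}/3\}$. By (12), $\|\mathcal P_2^Eg_\omega\|_{\mathcal N}\ge\beta/2$, so (11) gives
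$$\mathcal R^E(\omega)\ge\beta\rho(\omega)/2-2\theta.\tag{13}$$

Put $u(\omega)=\mathcal P_2^E\phi^{\mathcal N}(\omega)/\sqrt n$. Then $\|u'\|_2\le2\pi N$ and $\|u''\|_2\le4\pi^2N^2$. Letting $\omega\to\omega_j$ in the bound $\|\mathcal P_2^Eg_\omega\|_{\mathcal N}\ge\beta/2$ shows that $\|u'(\omega_j)\|_2\ge\beta N/2$.

On each of the disjoint arcs $d(\omega,\omega_j)\le r/N$ we therefore have $\|u'\|_2\ge\beta N/4$ and $\|u\|_2\le2\theta+2\pi r\le7r$. Hence
$$\tfrac12\big(\|u\|_2^2\big)''\ge\|u'\|_2^2-\|u\|_2\|u''\|_2\ge N^2\big(\beta^2/16-28\pi^2r\big)>0.$$
So $(\mathcal R^E)^2$ is strictly convex on each arc.

At the centers of the arcs, $\mathcal R^E\le2\theta$. Outside their interiors, (13) gives $\mathcal R^E\ge3\theta$. Each open arc thus contains exactly one local minimizer $\hat\omega_j$, and these give the $s$ smallest local minima. Applying (13) at $\hat\omega_j$ yields $\beta N\,d(\hat\omega_j,\omega_j)/2\le4\theta$, which is (7).

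If $\Gamma\ge s$, part 3) of Lemma 5 and Weyl's inequality give
$$\sigma_s(Y^E)\ge\sqrt{\alpha_0n}\,\sigma_{\min}(Z)-\|E\|_2\ge2\lambda\sqrt n,\qquad\sigma_{s+1}(Y^E)\le\|E\|_2\le\lambda\sqrt n.$$
This proves the last assertion. ∎

### E. Lower bounds

*Proof of Theorem 4:* *Step 1: two scenes with the same data.* We modify the Dirac comb example of [3]. Put $x=2H\eta$, $y=1/(80H)$ and $\mu=x/y=160H^2\eta\le1/4$. Define
$$\mathcal T=\{y/N+j/s:1\le j<s\},\qquad\mathcal S_0=\{0\}\cup\mathcal T,\qquad\mathcal S_1=\{x/N\}\cup\mathcal T.$$
Both supports have gap at least $1/(2s)$, and their Hausdorff distance is $2H\eta/N$.

Let $X$ be the number of residue classes modulo $s$ missed by $\mathcal N$, and suppose $X\ge C_Hs/K$. The indicator of the missed classes, multiplied by $s/X$, has an expansion $1+\sum_{j=1}^{s-1}c_je(jt/s)$. By Parseval's identity, $\|c\|_2^2\le s/X\le K/C_H$. This function vanishes on $\mathcal N$, so
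$$\phi^{\mathcal N}(y/N)=-\Phi_{\mathcal T}^{\mathcal N}c,$$
where $\Phi_{\mathcal T}$ is the sensing matrix of $\mathcal T$.

For $0\le t\le N$, linear interpolation of $u\mapsto e(ut/N)$ between $0$ and $y$ has error at most $2\pi^2xy\le\eta/2$ at $u=x$. Therefore
$$\phi^{\mathcal N}(x/N)=(1-\mu)\phi^{\mathcal N}(0)-\mu\Phi^{\mathcal N}_{\mathcal T}c+w,\qquad\|w\|_2\le\eta\sqrt n/2.$$
Set
$$Z_1=\begin{pmatrix}2&0\\0&\frac\kappa2I\end{pmatrix},\qquad Z_0=\begin{pmatrix}2(1-\mu)&0\\-2\mu c&\frac\kappa2I\end{pmatrix},\qquad E_0=[2w\ \ 0\ \cdots\ 0],$$
with zero columns appended if $M>s$. The scenes $(\mathcal S_1,Z_1,0)$ and $(\mathcal S_0,Z_0,E_0)$ produce the same data.

Since $\|2\mu c\|_2\le\kappa/4$, the square matrix $Z_0$ satisfies $\|Z_0\|_2\le3\kappa/4$ and $\|Z_0^{-1}\|_2\le2/3+1/3=1$. Both pairs are thus admissible, and no estimator is $H$-accurate at both supports. The hypothesis of the theorem implies
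$$\mathbb P(X\ge C_Hs/K)\le2\epsilon.\tag{14}$$

*Step 2: counting missed classes.* A given set of $m<N+1-n$ sites is missed with probability
$$\prod_{j=0}^{m-1}\Big(1-\frac n{N+1-j}\Big)\ge\exp\Big(-\frac{nm}{N+1-m-n}\Big).\tag{15}$$
A residue class has at most $(1+\tau/10)(N+1)/s$ sites. By the assumptions on $s$ and $N$, it is missed with probability at least $e^{-(1+\tau)n/s}$. Conditioning on missing one class shrinks the population, which makes missing another less likely. Hence $\operatorname{Var}X\le\mathbb EX$.

If $n<\frac s{1+\tau}\log\frac K{2C_H}$, then $\mathbb EX\ge2C_Hs/K\ge2C_H$. Chebyshev's inequality gives $\mathbb P(X\ge C_Hs/K)\ge1-2/C_H>1/2$, contradicting (14). This proves the first bound.

If $K\ge8C_H$, fix $\lceil C_Hs/K\rceil$ classes. Together they have at most $2.1\,C_H(N+1)/K\le0.27(N+1)$ sites. By (15), all are missed with probability at least $e^{-4C_Hn/K}$. Now (14) gives the last bound of the theorem.

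*Step 3: the aperture.* Fix the frequencies $j/(2s)$, $0\le j\le s-2$. Let the remaining frequency $\omega$ range over the multiples of $1/N$ in $[5/8,7/8]$. This gives at least $N/5$ supports with gap at least $1/(2s)$, at mutual Hausdorff distance at least $1/N\ge2H\eta/N$.

Put $Q=\lceil2\pi/\eta\rceil$. For a given $\mathcal N$, sort the points $(\omega t)_{t\in\mathcal N}\in\mathbb T^n$ into $Q^n$ cubes of side $1/Q$. Two frequencies in the same cube have imaging vectors within $\eta\sqrt n$ of each other. With $Z=[I\ \ 0]$, admissible noise makes their data identical.

The estimator is therefore $H$-accurate at no more than $Q^n$ of these supports. Taking expectations gives $Q^n\ge(1-\epsilon)N/5\ge N/7$, which is the second bound. ∎
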